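\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[letterpaper]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathscr G}
\newcommand{\LL}{\mathscr L}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Khinchin--Kahane inequalities for non-abelian groups]{The
Khinchin--Kahane and L\'evy inequalities for\\ arbitrary groups, and the
growth of the\\ constants in nilpotent metric groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Khinchin--Kahane inequality compares the moments of a Rademacher sum
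in a Banach space, with constants of order $\sqrt q$. We prove the
inequality for Rademacher products in every group with a left-invariant
metric. For $1\leqslant p\leqslant q$, the best constant comparing $L^q$
with $L^p$ has order $q/(p+\log q)$. This order is already attained by
bi-invariant metrics on metabelian groups.

For bi-invariant metrics on nilpotent groups there is a scale of
intermediate rates: in class $s\geqslant2$, the best constant comparing
$L^q$ with $L^1$ is $q^{s/(s+2)}$, up to a power of $\log q$. More
generally, we find the growth exponent for bi-invariant metrics on the
groups obeying the laws of any given connected non-abelian Lie group. It
is $s/(s+2)$ if the Lie group is nilpotent of class $s$, and $1$ otherwise.

The inequality for arbitrary groups rests on a version of L\'evy's
inequality that needs neither commutativity nor symmetry.
\end{abstract}
\maketitle

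\section{Introduction}

The moments of a sum with random signs are all comparable. This was proved
for scalars by Khinchin \cite{Khi} and for vectors by Kahane \cite{Kah},
and the correct growth of the constants for vectors is due to Kwapie\'n
\cite{Kw}. We first recall the result; see also \cite[Chapter~4]{LT}.
Throughout, $\|\cdot\|_q$ is the $L^q$ norm of a real random variable.

\begin{definition}
A \textit{Rademacher vector} $r=(r_1,\dots,r_n)$ is a uniformly
distributed point of $\{\pm1\}^n$. For elements $g_1,\dots,g_n$ of a group
and $a\in\{\pm1\}^n$, put $W(a):=g_1^{a_1}\cdots g_n^{a_n}$. We call $W(r)$
a \textit{Rademacher product}.
\end{definition}

\begin{theorem}[Kahane \cite{Kah}; Kwapie\'n \cite{Kw}]
There is an absolute constant $C$ such that for all $q\geqslant1$ and all
vectors $v_1,\dots,v_n$ in a Banach space,
\begin{equation}\label{Eclassical}
\E\Big[\Big\|\sum_{k}r_kv_k\Big\|^q\Big]^{1/q}
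\leqslant C\sqrt q\;\E\Big\|\sum_{k}r_kv_k\Big\|.
\end{equation}
The order $\sqrt q$ is optimal already on the real line.
\end{theorem}

Both sides of \eqref{Eclassical} make sense in any group with a
left-invariant metric $d$, once the norm of the sum is replaced by
$d(1,W(r))$. Khare and Rajaratnam \cite{KR} took up the problem of proving
such inequalities under the fewest assumptions needed to formulate them.
For abelian groups, they bounded the $q$th moment of a dilate $2^lS$ of a
Rademacher sum $S$, where $2^{l-1}\leqslant q<2^l$, by the first moment of
$S$. For \textit{normed} groups, in which $d(1,g^k)=|k|\,d(1,g)$, they
recovered \eqref{Eclassical} by a transfer to Banach spaces. The wish to
extend this to non-abelian groups was one motivation for the Polymath
project \cite[\S1.2]{Po}. That project showed that normed groups are
abelian, so the transfer cannot reach a non-abelian group.

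Other inequalities have been extended to non-abelian groups. Those of
Hoffmann-J{\o}rgensen type, and their consequences for moments, were
carried from Banach spaces \cite{HM,Ta} to metric semigroups in
\cite{KR4,KR3}, and to left-invariant metrics in \cite{Kh}. They concern
the \textit{largest partial product}, and their bounds involve the largest
factor. Neither quantity is controlled by the full product: if $g_1=g_2$
is an involution, then $W(r)=1$. It is the full product that matters for
the position of a random walk, or for the norm of a product of random
matrices.

We now describe our results. The first, Theorem~\ref{Tkk}, is the
Khinchin--Kahane inequality for every group and every left-invariant
metric, with no dilation and with constant $Cq/(p+\log q)$. It follows from
a L\'evy inequality (Theorem~\ref{Tlevy}) and a tail bound of Poisson type
(Theorem~\ref{Ttail}).

The second result, which takes most of the work, concerns bi-invariant
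metrics on nilpotent groups. If the class is at most $s$, where
$s\geqslant2$, then Theorem~\ref{Tnil} gives, for $q\geqslant2$,
\[
\|d(1,W(r))\|_q\leqslant C_s\,q^{s/(s+2)}(\log q)^{3s+1}\,\E\,d(1,W(r)).
\]
Thus class $2$ has the same exponent as Banach spaces. The following
exponents, $3/5,2/3,5/7,\dots$, increase to $1$.

Finally, Theorem~\ref{Tsharp} shows that the first bound is optimal up to
a constant, and the second up to the logarithm. It determines the exponent
for bi-invariant metrics on the groups obeying the laws of any connected
non-abelian Lie group. The rate $q/\log q$ is familiar from Rosenthal's
inequality \cite{JSZ}, where it is caused by summands that are rarely
nonzero. Here every factor is decided by a fair coin, and the loss over
$\sqrt q$ is caused by non-commutativity.

\section{Khinchin--Kahane inequality and L\'evy inequality for arbitrary
groups}

\subsection{Length functions}

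We start with the terminology, and with one identity that is used
throughout.

\begin{definition}
A \textit{length function} on a group $\G$ is a map $\ell:\G\to[0,\infty)$
with $\ell(1)=0$, $\ell(g^{-1})=\ell(g)$ and
$\ell(gh)\leqslant\ell(g)+\ell(h)$. It is \textit{invariant} if
$\ell(hgh^{-1})=\ell(g)$ for all $g,h$.
\end{definition}

Through $d(g,h)=\ell(g^{-1}h)$, length functions correspond to
left-invariant pseudometrics, and invariant ones to bi-invariant
pseudometrics. As in \cite{KR}, a \textit{metric group} is a group with a
bi-invariant metric.

Fix a \textit{base sequence} $v\in\G^n$. For $u\in\G^n$ and
$U\subseteq[n]:=\{1,\dots,n\}$, let $w_k:=u_k$ for $k\in U$ and $w_k:=v_k$
otherwise, and set
\[
z(u,U):=(w_1\cdots w_n)(v_1\cdots v_n)^{-1}.
\]
This element depends on $u$ only through the $u_k$ with $k\in U$.

\begin{lemma}\label{Lsplit}
If $U$ lies entirely to the left of $U'$, then
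$z(u,U\cup U')=z(u,U)\,z(u,U')$.
\end{lemma}

\begin{proof}
Cut $[n]$ between $U$ and $U'$. Let $P,Q$ be the products of the two parts
of $v$, and $P',Q'$ the products after the substitutions. The claim reads
$P'Q'(PQ)^{-1}=P'Q(PQ)^{-1}\cdot PQ'(PQ)^{-1}$.
\end{proof}

\subsection{Khinchin--Kahane and L\'evy inequalities}

In this subsection $\G$ is any group, $\ell$ is any length function on it,
and $X_1,\dots,X_n$ are independent $\G$-valued random variables with
countably many values. Write $W_k:=X_1\cdots X_k$ and $W:=W_n$. We call the
variables \textit{$\alpha$-elliptic} if each of them takes each of its
values with probability at least $\alpha>0$. Rademacher products correspond
to $\alpha=1/2$.

\begin{theorem}[Khinchin--Kahane]\label{Tkk}
There is an absolute constant $C$ such that for all $\G$ and $\ell$, all
independent $\alpha$-elliptic $X_1,\dots,X_n$, and all
$1\leqslant p\leqslant q<\infty$,
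\[
\|\ell(W)\|_q\leqslant\frac C\alpha\cdot\frac q{p+\log q}\,\|\ell(W)\|_p.
\]
\end{theorem}

The factors need not be symmetric or identically distributed. In
particular, the theorem applies to every finitely supported random walk on
a group, uniformly in time.

As noted above, $W$ does not control the partial products. It does control
their ratios to an independent copy.

\begin{theorem}[L\'evy's inequality]\label{Tlevy}
Let $X'$ be an independent copy of $X=(X_k)_k$, with partial products
$W_k'$, and let $Z_k:=W_k(W_k')^{-1}$. Then for all $t,u\geqslant0$,
\[
\PP\Big(\max_{k\leqslant n}\ell(Z_k)>t+u\Big)
\leqslant\PP(\ell(W)>t)+\PP(\ell(W)>u).
\]
\end{theorem}

\begin{proof}
Let $\tau$ be the first $k$ with $\ell(Z_k)>t+u$, or $n$ if there is none.
The event $\tau=k$ depends only on the first $k$ pairs $(X_i,X_i')$. Hence
$(X_1,\dots,X_\tau,X'_{\tau+1},\dots,X'_n)$ has the law of $X$. Its product
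is $Z_\tau W_n'$. If $\ell(Z_\tau)>t+u$, then $\ell(Z_\tau W'_n)>t$ or
$\ell(W_n')>u$.
\end{proof}

The next result turns one quantile of $\ell(W)$ into a bound on its whole
tail. The idea of counting disjoint intervals, used in Step~2, is due to
Klass and Nowicki \cite{KN}.

\begin{theorem}\label{Ttail}
Suppose the $X_k$ are $\alpha$-elliptic, $t\geqslant0$,
$0<\delta\leqslant\alpha/8$, and $\PP(\ell(W)>t)\leqslant\delta$. Then
\[
\PP(\ell(W)>12mt)\leqslant(32\delta/m)^m,\qquad\forall m\in\Z_{>0}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We first choose a base sequence. Let $\sigma$ be the first
$k$ for which $X_k$ has values $u,v$ with
$\ell(W'_{k-1}uv^{-1}(W'_{k-1})^{-1})>2t$, and $\sigma:=\infty$ if there is
none. The event $\sigma=k$ depends only on $X_1',\dots,X'_{k-1}$. On this
event, whatever the later factors are, one of the choices $X_k'=u$,
$X'_k=v$ gives $\ell(W_n')>t$. Hence
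$\alpha\,\PP(\sigma<\infty)\leqslant\delta$.

By Theorem~\ref{Tlevy} and Markov's inequality,
$\PP(\max_k\ell(Z_k)>2t\mid X')$ exceeds $4\delta$ with probability at most
$1/2$. Since $\delta+\delta/\alpha+1/2<1$, we can fix a value of $X'$ for
which
\[
\ell(W_n')\leqslant t,\qquad\sigma=\infty,\qquad
\PP\big(\max_k\ell(Z_k)>2t\big)\leqslant4\delta.
\]

Use this value as the base sequence, and call an interval $I\subseteq[n]$
\textit{bad} if $\ell(z(X,I))>4t$. Whether $I$ is bad depends only on
$(X_k)_{k\in I}$. Lemma~\ref{Lsplit} gives $z(X,[i,j])=Z_{i-1}^{-1}Z_j$, so
a bad interval exists with probability at most $4\delta\leqslant1/2$. Also
$\ell(z(X,\{k\}))\leqslant2t$ for all $k$, because $\sigma=\infty$.

Let $N$ be the largest number of disjoint bad intervals. Remove from $[n]$
its shortest bad initial segment, and repeat as long as possible. At most
$N$ segments $I$ are removed, each has $\ell(z(X,I))\leqslant6t$, and what
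remains is not bad. Therefore $\ell(W)\leqslant(6N+5)t$, and it suffices to
bound $\PP(N\geqslant2m)$.\medskip

\noindent\textbf{Step 2.} Let $T$ be the smallest right endpoint of a bad
interval, with $T:=\infty$ if there is none. By deleting from $[n]$ at most
$m-1$ quantiles of $T$, we obtain at most $m$ segments $D$, each with
$\PP(T\in D)\leqslant4\delta/m$. Let $N_D$ be the largest number of disjoint
bad intervals inside $D$.

The event $T\geqslant\min D$ has probability at least $1/2$ and is
independent of $N_D$. Together with $N_D\geqslant1$ it forces $T\in D$. So
$\PP(N_D\geqslant1)\leqslant\eta:=8\delta/m$. Conditioning on the first
right endpoint of a bad subinterval of $D$ gives
$\PP(N_D\geqslant j)\leqslant\eta^j$ by induction. The $N_D$ are
independent, and $N\geqslant2m$ implies $\sum_DN_D\geqslant m$. Thus
\[
\PP(N\geqslant2m)\leqslant\binom{2m-1}{m}\eta^m
\leqslant(32\delta/m)^m.\qedhere
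\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tkk}]
We claim that for $t>0$ and $1\leqslant p\leqslant q$,
\begin{equation}\label{Equantile}
\PP(\ell(W)>t)\leqslant\frac{\alpha e^{-p}}{32}\quad\implies\quad
\|\ell(W)\|_q\leqslant\frac{60\,tq}{p+\log q}.
\end{equation}
The theorem follows from Markov's inequality, with
$t=(32e/\alpha)\|\ell(W)\|_p$.

Put $v:=p+\log q$, $u:=q/v\geqslant1/2$ and $Y:=\ell(W)/(12t)$. For
integers $m\geqslant u$ we have $p+\log m\geqslant v-\log v\geqslant v/2$.
So Theorem~\ref{Ttail} gives
$\PP(Y>m)\leqslant(e^pm)^{-m}\leqslant e^{-qm/(2u)}$. Hence $Y$ is
stochastically dominated by $u+1+(2u/q)\mathcal E$, where $\mathcal E$ is a
standard exponential variable. As $\|\mathcal E\|_q\leqslant q$, we get
$\|Y\|_q\leqslant3u+1\leqslant5u$.
\end{proof}

\begin{example}
Let the $X_k$ be independent $\alpha$-elliptic invertible operators on a
Banach space, and take $\ell(g):=\log\max(\|g\|,\|g^{-1}\|)$. Suppose
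$\max(\|W\|,\|W^{-1}\|)\leqslant K$ with probability at least $1-\alpha/8$.
Theorem~\ref{Ttail} gives $\PP(\|W\|>K^{12m})\leqslant4^m/m!$, whence
\[
\E\|W\|^\beta\leqslant K^{12\beta}\exp(4K^{12\beta}),\qquad\forall\beta>0.
\]
The bound does not depend on the dimension, the number of factors, or their
norms.
\end{example}

\section{The Khinchin--Kahane inequality for nilpotent metric groups}

Fix an integer $s\geqslant2$. In this section $C$ denotes constants that
depend only on $s$, and
\[
\psi(q):=q^{s/(s+2)}(\log q)^{3s+1}.
\]

\begin{theorem}\label{Tnil}
Let $\G$ be nilpotent of class at most $s$, with an invariant length
function $\ell$. Then every Rademacher product in $\G$ satisfies
\[
\|\ell(W(r))\|_q\leqslant C\,\psi(q)\,\E\,\ell(W(r)),
\qquad\forall q\geqslant2.
\]
\end{theorem}

Here is an outline of the proof. We take a sign vector from a set of
probability $e^{-q}$ and cut it into $m$ blocks. Modulo commutators, we
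express its product through about $(q/m)^{s/2}$ typical products. We
arrange that these show only a few different patterns on each block. The
commutators then cost about $m$ in total, and the two costs balance at
$m=q^{s/(s+2)}$.

\subsection{Commutators and polynomial extrapolation}

We need two known facts on nilpotent groups, followed by an extrapolation
formula. For the first fact see also \cite[\S1.2]{Se}.

\begin{lemma}\label{Lcomm}
Let $H$ be a nilpotent group with an invariant length function $\ell$. If
$h_1,\dots,h_N\in H$ generate $H/[H,H]$, then
$\ell(g)\leqslant2\sum_i\ell(h_i)$ for all $g\in[H,H]$.
\end{lemma}

\begin{proof}
Let $H=H_1\supseteq H_2\supseteq\cdots$ be the lower central series.
Suppose $g\equiv\prod_i[h_i,u_i]$ modulo $H_j$, as is the case for $j=2$.
The commutator map $H/H_2\times H_{j-1}/H_j\to H_j/H_{j+1}$ is bilinear and
its image generates. So the error is congruent modulo $H_{j+1}$ to
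$\prod_i[h_i,v_i]$ with $v_i\in H_{j-1}$, and then
$g\equiv\prod_i[h_i,u_iv_i]$ modulo $H_{j+1}$. After finitely many steps we
reach an equality. Invariance gives $\ell([h_i,u])\leqslant2\ell(h_i)$ for
every $u$.
\end{proof}

Let $\Gamma$ be a finite set. A function $\phi$ from the subsets of $\Gamma$
to an abelian group has \textit{degree at most $s$} if
$\sum_{A\subseteq A'}(-1)^{|A|}\phi(A)=0$ whenever $|A'|>s$.

\begin{lemma}\label{Lpoly}
Let $\G$ be nilpotent of class at most $s$. For $A\subseteq\Gamma$ let
$F(A)\in\G$ be an ordered product of factors, each of which depends only on
whether one given element of $\Gamma$ lies in $A$. If a subgroup $H$
contains all values of $F$, then the image of $F$ in $H/[H,H]$ has degree
at most $s$.
\end{lemma}

\begin{proof}
For a map $F:\Z^\Gamma\to\G$ put $\partial_hF(v):=F(v+h)F(v)^{-1}$. The
Lazard--Leibman theorem (\cite{Le}; see \cite[\S6]{GT}) states that the
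maps whose $j$-fold differences lie in the $j$th term of the lower central
series, for all $j\geqslant1$, form a group under pointwise multiplication.
Each of our factors extends to such a map, of the form
$v\mapsto gh^{v_i}$. So for $|A'|>s$, the iterated difference of $F$ at $0$
in the directions of $A'$ is trivial. This difference is a word in the
elements $F(A)$, $A\subseteq A'$. Up to sign, its image in $H/[H,H]$ is the
alternating sum above.
\end{proof}

Now let $J\geqslant0$ be an integer, and let $\Gamma$ carry weights $w(i)$,
where each of the values $\pm2^{-l}$, $0\leqslant l\leqslant J$, is taken
exactly $3s+2$ times. Write $w(A):=\sum_{i\in A}w(i)$. For
$0\leqslant j\leqslant J$, call $A$ \textit{$j$-light} if $|A|\leqslant3s$
and $|w(A)|\leqslant s2^{-j}$. There are at most $C(J+1)^{3s}$ such sets.

\begin{lemma}\label{Lextra}
Given $A'\subseteq\Gamma$ and $0\leqslant j\leqslant J$, there are integers
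$c_A$, indexed by the $j$-light sets, such that
$\sum_A|c_A|\leqslant C(J+1)^{2s}2^{js}$ and
$\phi(A')=\sum_Ac_A\phi(A)$ for every $\phi$ of degree at most $s$.
\end{lemma}

\begin{proof}
Identify $A$ with the multilinear polynomial $[A]:=\prod_{i\in A}(1+e_i)$.
Then $\phi$ extends additively to integer multilinear polynomials, and it
vanishes on monomials of degree above $s$.

A \textit{term} is a product of factors in disjoint sets of variables, each
factor being either a variable $e_i$, or $[T]-1$ for a triple $T$ with
$w(T)=0$. Terms with more than $s$ factors are killed by $\phi$, and we
discard them. The \textit{depth} of a variable of weight $\pm2^{-l}$ is
$\max(0,j-l)$, and the depth of $[T]-1$ is $0$. A term is
\textit{finished} if all its factors have depth $0$. A finished term is a
signed sum of at most $2^s$ polynomials $[A]$ with $A$ $j$-light.

Suppose a term has a factor $e_i$ of positive depth. The term involves at
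most $3s$ variables, so there are two unused indices $i',i''$ of weight
$-w(i)/2$. With $T:=\{i,i',i''\}$, substitute
\begin{equation}\label{Esubst}
e_i=([T]-1)-e_{i'}-e_{i''}
-e_ie_{i'}-e_ie_{i''}-e_{i'}e_{i''}-e_ie_{i'}e_{i''}.
\end{equation}
To count the resulting terms, give a term with $f\leqslant s$ factors, of
depths $d_1,\dots,d_f$, the \textit{value}
\[
2^{(j+1)(s-f)}\prod_{i=1}^f(2^{d_i+1}-1)\ \in\ [1,2^{(j+1)s}].
\]
The first three terms produced by \eqref{Esubst} have the same number of
factors as the old term and smaller total depth. Their values add up to the
old value. Each of the other four has more factors and no larger value.

The total depth is at most $sj$. So in at most $sj$ rounds, a term of value
$v$ becomes a signed sum of finished terms of total value $v$, and of terms
with more factors of total value at most $4sjv$. Repeating this at most $s$
times leaves at most $(1+4sj)^sv$ terms, all finished. It remains to apply
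this to the monomials of degree at most $s$ in $[A']$, of which there are
at most $(|\Gamma|+1)^s$.
\end{proof}

\subsection{Proof of the inequality}

Theorem~\ref{Tnil} follows from the next statement, in which
$M:=\|\ell(W(r))\|_2$.

\begin{prop}\label{Prare}
Under the hypotheses of Theorem~\ref{Tnil}, there is $q_0\geqslant2$,
depending only on $s$, with the following property. If $q\geqslant q_0$ and
$E\subseteq\{\pm1\}^n$ has probability at least $e^{-q}$, then some
$x\in E$ satisfies $\ell(W(x))\leqslant C\psi(q)M$.
\end{prop}

\begin{proof}
We may assume $M>0$. Since $C\psi(q)<q$ for large $q$, we may replace
$\ell$ by the invariant length function $\min(\ell,qM)$, keeping the number
$M$ unchanged. Choose an integer $h$ with
$q^{2/(s+2)}\leqslant2^h<2q^{2/(s+2)}$, and let $m:=\lceil8q/2^h\rceil$.
Then $m\leqslant Cq^{s/(s+2)}\leqslant q$.\medskip

\noindent\textbf{Step 1: Blocks and reference laws.}
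Let $x$ be uniformly distributed on $E$, and put
$\mu_k:=\E[x_k\mid x_1,\dots,x_{k-1}]$. As in Marton's approach to
concentration \cite{Ma}, the chain rule for relative entropy and Pinsker's
inequality give $\E\sum_k\mu_k^2\leqslant2q$. So the event
$\Omega_0:=\{\sum_k\mu_k^2<m2^h\}$ has probability at least $3/4$. We work
on this event, and write $\E_0Y:=\E[Y1_{\Omega_0}]$.

Let $\nu(k):=\lfloor\mu_1^2+\cdots+\mu_k^2\rfloor$, which is a function of
$x_1,\dots,x_{k-1}$. The intervals $\{k:\nu(k)=\nu\}$, for
$0\leqslant\nu<m2^h$, partition $[n]$. We call them \textit{leaves}. They
are labelled by $\nu$ and may be empty. For $0\leqslant l\leqslant h$,
group them into consecutive runs of $2^{h-l}$ leaves, the \textit{intervals
of level $l$}. The $m$ intervals of level $0$ are the \textit{blocks}. An
interval $I$ of level $l$ satisfies
\begin{equation}\label{Eenergy}
\sum_{k\in I}\mu_k^2\leqslant2^{h-l}+1\leqslant2^{h-l+1}.
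\end{equation}

Given $\vartheta:\Z_{\geqslant0}\to[-1/3,1/3]$, let $Q^x_\vartheta$ be the
product measure on $\{\pm1\}^n$ with means $\vartheta(\nu(k))(x_k-\mu_k)$.
A vector $a$ with conditional law $Q^x_\vartheta$ is unconditionally
uniform. Indeed, generate $x_1,a_1,x_2,a_2,\dots$ in this order; then $a_k$
has mean zero given $(x_i,a_i)_{i<k}$. The same holds for any mixture of
the $Q_\vartheta^x$ with weights not depending on $x$. We call these
mixtures \textit{reference laws}.

Call a random sign vector $a$ \textit{typical} if
$\E_0\,\ell(W(a))\leqslant2M$. This holds if, on $\Omega_0$, the
conditional law of $a$ given $x$ satisfies either of the following.
\begin{enumerate}
\item[(T1)] It has a density of $L^2$ norm at most $2$ with respect to a
reference law.
\item[(T2)] It is within total variation distance $1/q$ of a reference law.
\end{enumerate}
For (T1) use the Cauchy--Schwarz inequality, and for (T2) the bound
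$\ell\leqslant qM$. In checking these conditions we may also condition on
choices that are independent of $x$.\medskip

\noindent\textbf{Step 2: Interpolating sign vectors.}
Let $j_l$ be the least integer with $4^{j_l}\geqslant25\cdot2^{h-l}\log q$.
Take the weighted set $\Gamma$ above with $J:=j_0\leqslant C\log q$, and let
$\mathcal A_l$ be the family of $j_l$-light sets.

Give each $k\in[n]$ a colour $i(k)\in\Gamma$, with probabilities
proportional to $|w|$, independently of each other and of $x$. Put
$b_k:=-\sgn(w(i(k)))\,x_k$. For $A\subseteq\Gamma$, let $x^A$ be obtained
from $b$ by changing the signs of the coordinates with colour in $A$. Then
$b$ is uniform, and $x^A=x$ when $A$ is the set of colours of positive
weight. Given $x$, the coordinates of $x^A$ are independent, with means
$\theta_Ax_k$, where
\[
\theta_A:=\frac{2w(A)}{\sum_i|w(i)|},\qquad\text{so that}\qquad
|\theta_A|\leqslant\frac{2^{-j_l}}3\quad\text{for }A\in\mathcal A_l.
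\]

Fix $A\in\mathcal A_l$ and an interval $I$ of level $l$. Let $P$ and $Q$ be
the product measures on $\{\pm1\}^I$ with means $\theta_Ax_k$ and
$\theta_A(x_k-\mu_k)$, respectively. Then
\[
\Lambda_I:=\frac{dP}{dQ}=\prod_{k\in I}(1+\eta_k),\qquad
\eta_k(a):=\frac{\theta_A\mu_ka_k}{1+\theta_A(x_k-\mu_k)a_k}.
\]
Under $Q$ the $\eta_k$ are independent and centred, and
$|\eta_k|\leqslant2^{-j_l}|\mu_k|$. Hoeffding's lemma and \eqref{Eenergy}
give $\int\Lambda_I^u\,dQ\leqslant\exp(u^2/(25\log q))$ for $u\geqslant0$.
Apply this with $u=2$ and with $u=10\log q$, using
$(\Lambda_I-2)_+\leqslant2^{1-u}\Lambda_I^u$. For large $q$ we obtain
\begin{equation}\label{Elikelihood}
\int\Lambda_I^2\,dQ\leqslant2,\qquad
\int(\Lambda_I-2)_+\,dQ\leqslant q^{-2}.
\end{equation}

For a sign vector $a$ and $U\subseteq[n]$, let $a|U$ agree with $a$ on $U$
and with $b$ elsewhere. Write $z(a,U):=W(a|U)W(b)^{-1}$ and
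$z(a):=z(a,[n])$. Lemma~\ref{Lsplit} applies, with base sequence
$(g_k^{b_k})_k$. If $a|U$ is typical, then
$\E_0\,\ell(z(a,U))\leqslant3M$.\medskip

\noindent\textbf{Step 3: A subgroup with few generators.}
There are too many intervals to use them all. We therefore sample them, in
the spirit of Maurey's empirical method \cite{Pi}. In each block $B$ choose
a uniformly random leaf, independently of everything else. Let $I_{B,l}$ be
its ancestor of level $l$. For $l\geqslant1$, let $I'_{B,l}$ be the other
interval of level $l$ in $I_{B,l-1}$. Put
\[
U_l:=\bigcup_BI_{B,l},\qquad U_l':=\bigcup_BI'_{B,l},
\]
so that $U_0=[n]$ and $U_{l-1}=U_l\sqcup U_l'$. The $m(h+1)$ intervals
$I'_{B,l}$ and $I_{B,h}$ partition $[n]$. We call them \textit{cells}.

We need two families of auxiliary sign vectors. Given $x$, they are
independent of each other and of all previous choices.

For $A\in\mathcal A_h$, let $y^A$ have conditional law $Q^x_\vartheta$ with
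$\vartheta\equiv\theta_A$.

Next let $1\leqslant l\leqslant h$ and $A\in\mathcal A_l$. For a block $B$,
let $P_B$ be the average, over the $2^l$ intervals $I$ of level $l$ in $B$,
of the product measures on $\{\pm1\}^B$ with means $\theta_Ax_k1_I(k)$.
Define $Q_B$ in the same way, with $x_k-\mu_k$ in place of $x_k$. Then
$\bigotimes_BQ_B$ is a reference law. By \eqref{Elikelihood} and convexity,
$(P_B-2Q_B)_+$ has mass at most $q^{-2}$. The measure $(2Q_B-P_B)_+$ has
mass at least $1$; let $F_B$ be its normalization. Then
\begin{equation}\label{Efiller}
F_B\leqslant2Q_B,\qquad
\tfrac12(P_B+F_B)\leqslant Q_B+\tfrac12(P_B-2Q_B)_+.
\end{equation}
Let $f^{l,A}$ have conditional law $\bigotimes_BF_B$.

Let $H$ be the random subgroup of $\G$ generated by the following elements:
\begin{enumerate}
\item[(i)] $z(x^A,I)$, for all $A\subseteq\Gamma$ and all cells $I$;
\item[(ii)] $z(y^A,I)$, for $A\in\mathcal A_h$ and all cells $I$;
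\item[(iii)] $z(f^{l,A},B)$, for $1\leqslant l\leqslant h$,
$A\in\mathcal A_l$ and all blocks $B$.
\end{enumerate}
We write $H/[H,H]$ additively, and denote images in it by a bar. By
Lemmas~\ref{Lpoly} and~\ref{Lextra}, this quotient is still generated if in
(i) we keep only the sets $A\in\mathcal A_l$, where $l$ is the level of $I$.

At most $Cm(\log q)^{3s+1}$ generators remain. Each has the form $z(a,U)$
with $a|U$ typical, by (T1). In case (i) this follows from
\eqref{Elikelihood}, in case (ii) the law is a reference law, and in case
(iii) it follows from $F_B\leqslant2Q_B$. Lemma~\ref{Lcomm} therefore gives
\begin{equation}\label{Ecommcost}
\E_0\sup_{g\in[H,H]}\ell(g)\leqslant Cm(\log q)^{3s+1}M
\leqslant C\psi(q)M.
\end{equation}

For $\xi\in H/[H,H]$, let $|\xi|$ be the infimum of $\ell$ on the coset
$\xi$. This is a length function on the quotient. We will show that
$\E_0|\bar z(x)|\leqslant C\psi(q)M$.\medskip

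\noindent\textbf{Step 4: Two estimates in the quotient.}
We claim first that
\begin{equation}\label{Esibling}
\E_0\big|\bar z(x^A,U_l')-\bar z(x^A,U_l)\big|\leqslant12M,\qquad
1\leqslant l\leqslant h,\ A\in\mathcal A_l.
\end{equation}
Given $x$ alone, both $a:=x^A|U_l$ and $a':=x^A|U'_l$ have law
$\bigotimes_BP_B$. Let $S$ be a union of blocks, chosen by independent fair
coins. Let $a_S$ agree with $a$ on $S$ and with $f:=f^{l,A}$ elsewhere, and
define $a_{S^c},a'_S,a'_{S^c}$ likewise. Each of these four vectors has
conditional law $\bigotimes_B\frac12(P_B+F_B)$. By \eqref{Efiller}, this is
within $mq^{-2}\leqslant1/q$ of $\bigotimes_BQ_B$. So all four are typical,
by (T2). By Lemma~\ref{Lsplit} their images under $z$ lie in $H$, and
\[
\bar z(a_S)+\bar z(a_{S^c})=\bar z(a)+\bar z(f),\qquad
\bar z(a'_S)+\bar z(a'_{S^c})=\bar z(a')+\bar z(f).
\]
Subtracting proves \eqref{Esibling}.

Our second claim, with $T:=\lceil(m/2^h)^{1/2}\rceil$, is that
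\begin{equation}\label{Eleaf}
\E_0\big|\bar z(x^A,U_h)\big|\leqslant9TM,\qquad A\in\mathcal A_h.
\end{equation}
Give the blocks independent uniform labels in $[T]$, and let $V_t$ be the
union of the leaves $I_{B,h}$ over the blocks with label $t$. Let $y^{(t)}$
agree with $x^A$ on $V_t$ and with $y:=y^A$ elsewhere. Splitting into cells
shows that $z(y^{(t)})\in H$, and that
\[
\bar z(x^A,U_h)=\bar z(y,U_h)
+\sum_{t=1}^T\big(\bar z(y^{(t)})-\bar z(y)\big).
\]
The vectors $y$ and $y|U_h$ have reference laws. Given $x$, the density of
$y^{(t)}$ with respect to the law of $y$ is
\[
\prod_B\Big(1+\frac1{T2^h}\sum_{I\text{ a leaf of }B}(\Lambda_I-1)\Big).
\]
Under the law of $y$, the variables $\Lambda_I-1$ are independent and
centred, with variance at most $1$ by \eqref{Elikelihood}. So the second
moment of the density is at most $(1+T^{-2}2^{-h})^m\leqslant e$. Thus
$y^{(t)}$ is typical by (T1), and \eqref{Eleaf} follows.\medskip

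\noindent\textbf{Step 5: Conclusion.}
The map $U\mapsto\bar z(x,U)$ is additive on unions of cells. As
$U_{l-1}=U_l\sqcup U'_l$, telescoping gives
\[
\bar z(x)=2^h\bar z(x,U_h)
+\sum_{l=1}^h2^{l-1}\big(\bar z(x,U_l')-\bar z(x,U_l)\big).
\]
For each $l$, Lemmas~\ref{Lpoly} and~\ref{Lextra} provide non-random
integers $c_{l,A}$ such that, for every union of cells $U$,
\[
\bar z(x,U)=\sum_{A\in\mathcal A_l}c_{l,A}\,\bar z(x^A,U),\qquad
\sum_A|c_{l,A}|\leqslant C(\log q)^{5s/2}\,2^{(h-l)s/2}.
\]
Combining this with \eqref{Esibling} and \eqref{Eleaf},
\[
\E_0|\bar z(x)|\leqslant C(\log q)^{5s/2}
\Big(2^hT+\sum_{l=1}^h2^l\,2^{(h-l)s/2}\Big)M.
\]
Since $s\geqslant2$, each summand is at most
$2^{hs/2}\leqslant Cq^{s/(s+2)}$, and also
$2^hT\leqslant2^h+(m2^h)^{1/2}\leqslant Cq^{s/(s+2)}$. Hence
$\E_0|\bar z(x)|\leqslant C\psi(q)M$. Finally,
\[
\ell(W(x))\leqslant\ell(W(b))+|\bar z(x)|+\sup_{g\in[H,H]}\ell(g).
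\]
By \eqref{Ecommcost}, $\E_0\,\ell(W(x))\leqslant C\psi(q)M$. As
$\PP(\Omega_0)\geqslant3/4$ and $x\in E$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tnil}]
Proposition~\ref{Prare} shows that $\PP(\ell(W(r))>C\psi(u)M)<e^{-u}$ for
$u\geqslant q_0$. So $\ell(W(r))$ is stochastically dominated by
$CM\psi(q_0+\mathcal E)$, with $\mathcal E$ standard exponential. For
$u,q\geqslant2$ we have $\psi(u)\leqslant C\psi(q)(1+u/q)$. Hence
$\|\ell(W(r))\|_q\leqslant C\psi(q)M$. Theorem~\ref{Tkk} gives
$M\leqslant C\,\E\,\ell(W(r))$.
\end{proof}

\section{Optimality of the constants}

We now show that the rates above are the true ones. Recall that a
\textit{law} of a group is a word that is trivial under every substitution
of elements of the group.

\begin{definition}
For a connected Lie group $\LL$, let $K_{p,q}(\LL)$ be the least $K$ such
that $\|d(1,W(r))\|_q\leqslant K\|d(1,W(r))\|_p$ for all Rademacher
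products in all metric groups that obey every law of $\LL$.
\end{definition}

\begin{theorem}\label{Tsharp}
Let $\LL$ be a connected non-abelian Lie group.
\begin{enumerate}
\item If $\LL$ is not nilpotent, then with absolute constants $c,C>0$,
\[
\frac{c\,q}{p+\log q}\leqslant K_{p,q}(\LL)\leqslant\frac{C\,q}{p+\log q},
\qquad1\leqslant p\leqslant q<\infty.
\]
The lower bound is realized by metabelian groups.
\item If $\LL$ is nilpotent of class $s$, then with constants
$c_\LL,C_s>0$,
\[
c_\LL\,q^{s/(s+2)}\leqslant K_{1,q}(\LL)
\leqslant C_s\,q^{s/(s+2)}(\log q)^{3s+1},\qquad q\geqslant2.
\]
\end{enumerate}
\end{theorem}

Every class $s\geqslant2$ occurs in (2), for instance for the unitriangular
matrices of size $s+1$. The proof follows the next lemma.

\subsection{Short laws}

Let $L$ be either the affine group of $\C$, or a simply connected complex
nilpotent Lie group in exponential coordinates. In both cases $L$ is a
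Zariski open subset of $\C^D$, where $D:=\dim L$, and its operations are
regular maps. Fix a linear functional $\lambda$ on its Lie algebra
$\mathfrak l$. Here we regard $g_1,\dots,g_n$ as free letters, and we fix a
partition of $[n]$ into intervals, again called blocks.

The lemma shows that a short law among the words $W(a)$ forces linear
relations on most blocks. Its dimension count is modelled on the classical
fact that a sum of few products of forms has a large singular locus
\cite{Sch}.

\begin{lemma}\label{Llaw}
Suppose $\prod_{j=0}^Nu_jW(a_j)^{\varepsilon_j}u_j^{-1}$ is a law of $L$,
where the $u_j$ are words, $a_j\in\{\pm1\}^n$ and $\varepsilon_j=\pm1$.
Then for all but at most $4(N+1)D$ blocks $B$, there are
$P_0,\dots,P_N\in L$ such that
\begin{equation}\label{Elaw}
\sum_{j=0}^N\varepsilon_j\,a_{j,i}\,a_{j,i'}\,\lambda\Big(\Ad(P_j)
\Big[\xi,\Ad\Big(\prod_{i<k<i'}Y_k^{a_{j,k}}\Big)\xi'\Big]\Big)=0
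\end{equation}
for all $i<i'$ in $B$, all $\xi,\xi'\in\mathfrak l$, and all $Y_k\in L$.
\end{lemma}

\begin{proof}
Let $\mathbb K\subseteq\C$ be a countable field over which $L$ and
$\lambda$ are defined. The conditions $W(a_j)=u_j=1$, for
$0\leqslant j\leqslant N$, amount to $2(N+1)D$ scalar equations on $L^n$.
They hold at $(1,\dots,1)$, so their solution set has dimension at least
$nD-2(N+1)D$. Choose a solution $(Y_1,\dots,Y_n)$ whose coordinates have at
least this transcendence degree over $\mathbb K$. Transcendence degree is
additive. So for all but at most $2(N+1)D$ blocks $B$, the coordinates of
$(Y_k)_{k\in B}$ are algebraically independent over the field
$\mathbb K_B$ generated by $\mathbb K$ and the coordinates in earlier
blocks.

Now substitute $g_i=\exp(t\xi_i)Y_i$, with
$\boldsymbol\xi=(\xi_i)_i\in\mathfrak l^n$. Then $W(a_j)$ becomes
$\prod_i\exp(t\xi_{j,i})$, where
\[
\xi_{j,i}:=a_{j,i}\Ad(h_{j,i})\xi_i,\qquad
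h_{j,i}:=\begin{cases}
\prod_{k<i}Y_k^{a_{j,k}},&a_{j,i}=1,\\[2pt]
\prod_{k\leqslant i}Y_k^{a_{j,k}},&a_{j,i}=-1.
\end{cases}
\]
Let $V\subseteq\mathfrak l^n$ be the subspace on which $\sum_i\xi_{j,i}=0$
for all $j$. Its codimension is at most $(N+1)D$. On $V$, the
Campbell--Hausdorff formula gives
\[
\log W(a_j)=\frac{t^2}2\sum_{i<i'}[\xi_{j,i},\xi_{j,i'}]+O(t^3),
\]
while $u_j=1+O(t)$. The law therefore implies
\begin{equation}\label{Esecond}
\sum_j\varepsilon_j\sum_{i<i'}[\xi_{j,i},\xi_{j,i'}]=0,
\qquad\forall\boldsymbol\xi\in V.
\end{equation}

Define bilinear forms on $\mathfrak l^n$ by
\[
\beta_{ii'}(\boldsymbol\xi,\boldsymbol\xi'):=
\sum_j\varepsilon_j\lambda([\xi_{j,i},\xi'_{j,i'}]),\qquad
\gamma:=\sum_{i<i'}\beta_{ii'}+\frac12\sum_i\beta_{ii}.
\]
By \eqref{Esecond}, $\gamma(\boldsymbol\xi,\boldsymbol\xi)=0$ on $V$.
Moreover,
\[
\gamma(\boldsymbol\xi,\boldsymbol\xi')-\gamma(\boldsymbol\xi',\boldsymbol\xi)
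=\sum_j\varepsilon_j\lambda\Big(\Big[\sum_i\xi_{j,i},
\sum_i\xi'_{j,i}\Big]\Big)
\]
vanishes on $V\times V$. So $\gamma$ vanishes on $V\times V$, and its rank
is at most $2(N+1)D$. The matrix of $\gamma$ is block triangular with
respect to our partition. Hence at most $2(N+1)D$ of its diagonal blocks
are nonzero.

Let $B$ avoid both sets of exceptions, and let $i<i'$ lie in $B$. The
entries of $\beta_{ii'}$ vanish, and they are regular functions of
$(Y_k)_{k\in B}$ with coefficients in $\mathbb K_B$. By algebraic
independence, these functions vanish identically. Setting $Y_k=1$ for
$k\in B$ outside $(i,i')$ gives \eqref{Elaw}, with
$P_j:=\prod_{k<\min B}Y_k^{a_{j,k}}$.
\end{proof}

\subsection{The extremal metric groups}

\begin{proof}[Proof of Theorem~\ref{Tsharp}]
The upper bounds are Theorems~\ref{Tkk} and~\ref{Tnil}. For the lower
bounds, let $\mathfrak g$ be the complexified Lie algebra of $\LL$. In case
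(2), let $L$ be the simply connected group with Lie algebra $\mathfrak g$.
In case (1), Engel's theorem provides nonzero $\xi,\xi'\in\mathfrak g$ with
$[\xi,\xi']=\xi'$, and we let $L$ be the affine group of $\C$. In both
cases $\mathfrak l$ is a subalgebra of $\mathfrak g$.

By analyticity, a word is a law of a connected Lie group exactly when all
homogeneous terms of its Campbell--Hausdorff series vanish on the Lie
algebra. This condition passes to complexifications and to subalgebras. So
every law of $\LL$ is a law of $L$.

Let $\G$ be the quotient of the free group on $g_1,\dots,g_n$ by the laws
of $L$. It obeys the laws of $\LL$, and in case (1) it is metabelian. Given
$\mathcal A\subseteq\{\pm1\}^n$, let $\ell(g)$ be the least $N\leqslant n$
such that $g$ is a product of $N$ conjugates of elements $W(a)^{\pm1}$ with
$a\in\mathcal A$. Put $\ell(g):=n$ if there is no such $N$. This makes $\G$
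a metric group.

We will choose $\mathcal A$ with
$\PP(r\notin\mathcal A)\leqslant e^{-p}/64$, where $p=1$ in case (2). Let
$a_0:=(1,\dots,1)$ and $N:=\ell(W(a_0))$. By \eqref{Equantile} we have
$\|\ell(W(r))\|_p\leqslant60$, and so
\begin{equation}\label{Elower}
K_{p,q}(\LL)\geqslant2^{-n/q}N/60.
\end{equation}
Unless $N=n$, Lemma~\ref{Llaw} applies with some
$a_1,\dots,a_N\in\mathcal A$. Since $K_{p,q}(\LL)\geqslant1$ always, it is
enough to prove the lower bounds when the claimed rates are large.\medskip

\noindent\textbf{Case (1).} Let $m:=\lceil q/(p+\log q)\rceil$ and
$R:=\lceil\log_2(64me^p)\rceil$. Take $m$ blocks of size $R+2$, so that
$n\leqslant Cq$. Let $\mathcal A$ consist of the vectors that have a minus
sign among the $R$ interior positions of every block. Then
$\PP(r\notin\mathcal A)\leqslant m2^{-R}\leqslant e^{-p}/64$.

Realize $L$ by the matrices
$\left(\begin{smallmatrix}t&u\\0&1\end{smallmatrix}\right)$, and let
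$\lambda$ be the upper right entry. Suppose \eqref{Elaw} holds on some
block. Take $i,i'$ to be its endpoints, $\xi,\xi'$ to be the matrix units
$E_{11},E_{12}$, and $Y_k=\operatorname{diag}(t_k,1)$. We obtain an
identity
\[
\sum_{j=0}^Nc_j\prod_{i<k<i'}t_k^{a_{j,k}}=0
\]
in which every $c_j$ is nonzero. This is impossible, because the monomial
for $j=0$ occurs only once. Thus every block is exceptional, and
$m\leqslant8(N+1)$. The last inequality also holds if $N=n$, and
\eqref{Elower} finishes this case.\medskip

\noindent\textbf{Case (2).} Take $m:=\lfloor q^{s/(s+2)}\rfloor$ blocks of
size $R:=\lfloor q^{2/(s+2)}\rfloor$. Then $n\leqslant q$, and
$R\geqslant s$ for large $q$. Put
\[
\sigma_B(a):=\sum_{i_1<\cdots<i_s\text{ in }B}a_{i_1}\cdots a_{i_s},\qquad
\mathcal A:=\Big\{a:\sum_B|\sigma_B(a)|
\leqslant200\,m\binom Rs^{1/2}\Big\}.
\]
Since $\E\,\sigma_B(r)^2=\binom Rs$, Markov's inequality gives
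$\PP(r\notin\mathcal A)\leqslant1/200<e^{-1}/64$.

Choose $\zeta_1,\dots,\zeta_s\in\mathfrak l$ such that
$\zeta:=[\zeta_1,[\zeta_2,\dots,[\zeta_{s-1},\zeta_s]\dots]]$ is nonzero,
and choose $\lambda$ with $\lambda(\zeta)=1$. The element $\zeta$ is
central, so it is fixed by $\Ad(L)$. Let $i_1<\cdots<i_s$ lie in a block
$B$ on which \eqref{Elaw} holds. Take $i=i_1$, $i'=i_s$, $\xi=\zeta_1$,
$\xi'=\zeta_s$, $Y_{i_l}=\exp(t_l\zeta_l)$ for $1<l<s$, and $Y_k=1$
otherwise. The coefficient of $t_2\cdots t_{s-1}$ in \eqref{Elaw} gives
\[
\sum_{j=0}^N\varepsilon_j\,a_{j,i_1}\cdots a_{j,i_s}=0.
\]
Summing over all such tuples in $B$, we get
$\binom Rs\leqslant\sum_{j=1}^N|\sigma_B(a_j)|$.

If at least half of the blocks satisfy \eqref{Elaw}, then summing over them
gives $N\geqslant\binom Rs^{1/2}/400$. Otherwise $4(N+1)D\geqslant m/2$. In
both cases, and also if $N=n$, we have $N\geqslant c_\LL\,q^{s/(s+2)}$ for
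large $q$. Now \eqref{Elower} completes the proof.
\end{proof}

\subsection{Two questions}

We close with two points that our arguments leave open. First, we do not
know whether the logarithm in Theorem~\ref{Tnil} is needed. In particular:
\textit{do all metric groups of class $2$ satisfy the Khinchin--Kahane
inequality with constant $C\sqrt q$?} By Theorem~\ref{Tsharp}, this fails
in every higher class.

Second, the proof of Theorem~\ref{Tnil} uses invariance of the length
function, through Lemma~\ref{Lcomm}. For metrics that are only
left-invariant, our results place the best constant in class $s$ between
multiples of $q^{s/(s+2)}$ and $q/\log q$. \textit{What is its order?}

\end{document}
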